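# A short proof of uniqueness for bidimensional linked matrix factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** BIDIFAC+ writes a grid of linked matrices as a sum of low-rank modules, each supported on chosen row sets and column sets. Lock, Park and Hoadley (2022) state that the modules are identified by minimality of a structured nuclear norm penalty together with two linear independence conditions. This note gives a short, self-contained proof. Two different decompositions that meet the independence conditions must have a module in which they cancel on some vector, so averaging them lowers the penalty. The argument needs no duality and no matching of singular vectors, and it works for arbitrary positive penalty weights.

## 1. Introduction

Molecular studies often measure several omics platforms on several cohorts, which gives a grid of matrices linked by rows and by columns. The BIDIFAC+ method of Lock, Park and Hoadley (2022), hereafter LPH, splits the signal in such a grid into modules. Each module is shared by some of the platforms and some of the cohorts. The modules overlap, so their sum does not determine them, and a uniqueness result is needed before any one of them can be interpreted. Theorem 1 of LPH is that result.

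This note proves the theorem by a direct argument. Among the modules in which two decompositions differ, take one with few row sets and many column sets. Linear independence yields a vector that the two versions of this module send to opposite nonzero vectors. The triangle inequality for the nuclear norm is then strict, so the two decompositions cannot both be optimal.

Section 2 fixes notation, Section 3 reviews earlier work, and Section 4 states the results. Complete proofs are in Appendix A.

## 2. Formal framework and notation

All matrices are real. The rows of an $M\times N$ matrix are partitioned into blocks $i=1,\dots,I$ of sizes $M_i$, and its columns into blocks $j=1,\dots,J$ of sizes $N_j$. Module $k=1,\dots,K$ is specified by nonempty sets $\mathcal R_k\subseteq\{1,\dots,I\}$ and $\mathcal C_k\subseteq\{1,\dots,J\}$, and the pairs $(\mathcal R_k,\mathcal C_k)$ are distinct. In the notation of LPH, $\mathcal R_k=\{i:\mathbf R[i,k]=1\}$ and $\mathcal C_k=\{j:\mathbf C[j,k]=1\}$.

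A *decomposition* of $\hat X$ is a family $\{S^{(k)}\}_{k=1}^K$ of $M\times N$ matrices with sum $\hat X$, such that block $(i,j)$ of $S^{(k)}$ is zero unless $i\in\mathcal R_k$ and $j\in\mathcal C_k$. The decompositions form a convex set $\mathbb S_{\hat X}$. Given weights $\lambda_k>0$, the penalty is

$$
f_{\rm pen}\big(\{S^{(k)}\}\big)=\sum_{k=1}^K\lambda_k\|S^{(k)}\|_*,
$$

where $\|\cdot\|_*$ is the sum of the singular values. LPH use all $(2^I-1)(2^J-1)$ modules, with weights

$$
\lambda_k=\Big(\sum_{i\in\mathcal R_k}M_i\Big)^{1/2}+\Big(\sum_{j\in\mathcal C_k}N_j\Big)^{1/2}.
$$

Neither choice is needed here.

Write $S^{(k)}=U^{(k)}D^{(k)}V^{(k)T}$ for a singular value decomposition (SVD) that keeps only the positive singular values. Let $U_i^{(k)}$ and $V_j^{(k)}$ be the blocks of $U^{(k)}$ and $V^{(k)}$. Then $U_i^{(k)}=0$ for $i\notin\mathcal R_k$, and $V_j^{(k)}=0$ for $j\notin\mathcal C_k$. The two independence conditions of LPH are as follows.

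- **(U)** For each $i$, the columns of all the matrices $U_i^{(k)}$ with $i\in\mathcal R_k$, taken together, are linearly independent.
- **(V)** For each $j$, the columns of all the matrices $V_j^{(k)}$ with $j\in\mathcal C_k$, taken together, are linearly independent.

The column space of a matrix $A$ is denoted $\operatorname{col}(A)$.

## 3. Existing uniqueness results

For matrices linked in one dimension, JIVE (Lock et al., 2013) and SLIDE (Gaynanova and Li, 2019) obtain identifiability from orthogonality constraints. O'Connell and Lock (2019) identify a linked decomposition through conditions on its row and column spaces. Those works also use row and column spaces to separate shared from specific structure, as Appendix A.1 does.

The closest work is LPH, whose theorem dispenses with orthogonality. Samorodnitsky, Wendt and Lock (2022) apply it to identify a posterior mode. Lock (2024, Section 6) states an extension to penalties that weight each singular value separately; the proof of that extension is not assessed here.

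The proof in LPH has three stages:

1. Convexity shows that corresponding modules of two minimizers have additive nuclear norms.
2. A duality argument (their Lemma 2) is used to give these modules common singular vectors.
3. Comparisons of spans match the nonzero singular values.

The idea of averaging two minimizers is taken from the first stage. The other two stages are not used.

Avoiding the second stage also closes a gap, because additivity of the nuclear norm does not imply common singular vectors. The matrices

$$
A=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad B=\begin{pmatrix}1&1\\1&1\end{pmatrix}
$$

are positive semidefinite, so $\|A+B\|_*=3=\|A\|_*+\|B\|_*$. A simultaneous SVD would make $AB^T$ symmetric, and it is not. The correct description of equality is a common polar factor (see Hoheisel and Paquette, 2022). Lemma 1 below is a weak consequence of that known fact. It is not claimed as new, and it is proved directly.

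## 4. Uniqueness

The first result describes how two independent decompositions can differ. It does not involve the penalty.

**Proposition 1.** *Let $\{S^{(k)}\}$ and $\{T^{(k)}\}$ be different members of $\mathbb S_{\hat X}$, each satisfying (U) and (V). Then there are a module $k$ and a vector $w$ such that*

$$
S^{(k)}w=-T^{(k)}w\neq0 .
$$

Such a cancellation forces $\|S^{(k)}+T^{(k)}\|_*<\|S^{(k)}\|_*+\|T^{(k)}\|_*$ (Lemma 1 in Appendix A.2), and the theorem follows.

**Theorem 1** (LPH, Theorem 1, with arbitrary positive weights). *At most one member of $\mathbb S_{\hat X}$ has all three of these properties:*

1. *it minimizes $f_{\rm pen}$ over $\mathbb S_{\hat X}$;*
2. *it satisfies (U);*
3. *it satisfies (V).*

Taking all modules with the weights of LPH gives their theorem. Taking only the global, row-shared, column-shared and individual modules gives the corresponding statement for BIDIFAC (Park and Lock, 2020).

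## 5. Discussion

The proof uses only two properties of the nuclear norm: it is a norm, and it is a strictly increasing function of each singular value. Theorem 1 therefore holds when each module is penalized by any norm of this kind. One example is a weighted sum of the ordered singular values with positive nonincreasing weights, which is a convex case of the penalties in Lock (2024). Nonconvex penalties are not covered.

As in the proof given by LPH, uniqueness is among decompositions that have all three properties. For general weights this cannot be improved to uniqueness among all minimizers. Take $\hat X=(3,4)^T$ with two row blocks. Give the two individual modules weights $3$ and $4$, and give the shared module weight $5$. By the Cauchy–Schwarz inequality, every decomposition has

$$
f_{\rm pen}\ge\sum_k\hat X^TS^{(k)}=25.
$$

The shared module alone attains this value and satisfies (U) and (V). The two individual modules also attain it, but violate (V). This note does not address whether such ties occur for the particular weights of LPH.

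## Appendix A. Proofs

### A.1 Proof of Proposition 1

Conditions (U) and (V) enter through two observations.

**(a)** *Let $y_l\in\operatorname{col}(S^{(l)})$ for $l=1,\dots,K$. If block $i$ of $\sum_l y_l$ is zero, then $y_l=0$ whenever $i\in\mathcal R_l$.*

Indeed, write $y_l=U^{(l)}c_l$. Block $i$ of the sum is $\sum_{l:\,i\in\mathcal R_l}U_i^{(l)}c_l$, so (U) applies. Since every $\mathcal R_l$ is nonempty, it follows that the sum $\sum_l y_l$ determines its terms.

**(b)** *If $y\in\operatorname{col}(T^{(k)})$ and $j\in\mathcal C_k$, there is a vector $x_j\in\mathbb R^N$, supported on column block $j$, with $T^{(k)}x_j=y$ and $T^{(l)}x_j=0$ for $l\ne k$.*

Indeed, by (V) for $\{T^{(l)}\}$, a vector supported on block $j$ can have any prescribed inner products with the right singular vectors of the modules with $j\in\mathcal C_l$. All other modules send it to zero.

Now let $\mathcal D=\{l:S^{(l)}\ne T^{(l)}\}$, so that $\sum_{l\in\mathcal D}S^{(l)}=\sum_{l\in\mathcal D}T^{(l)}$. Choose $k\in\mathcal D$ to minimize $|\mathcal R_k|-|\mathcal C_k|$. We claim that

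$$
\text{for each } y\in\operatorname{col}(T^{(k)})\text{ there is an } x \text{ with } S^{(k)}x=T^{(k)}x=y. \tag{1}
$$

For each $j\in\mathcal C_k$, take $x_j$ from (b). Then

$$
y=\sum_{l\in\mathcal D}T^{(l)}x_j=\sum_{l\in\mathcal D}S^{(l)}x_j .
$$

By (a), the terms $y_l=S^{(l)}x_j$, $l\in\mathcal D$, do not depend on $j$. Suppose that $y_l\neq0$.

- Since $y$ vanishes on the row blocks outside $\mathcal R_k$, (a) gives $\mathcal R_l\subseteq\mathcal R_k$.
- Since $S^{(l)}x_j\ne0$ for every $j\in\mathcal C_k$, and $x_j$ is supported on block $j$, we have $\mathcal C_l\supseteq\mathcal C_k$.

By the choice of $k$, both inclusions are equalities, so $l=k$. Hence $y=y_k$, and (1) holds with $x=x_j$ for any $j\in\mathcal C_k$.

The choice of $k$ is symmetric in the two decompositions, so (1) also holds for $y\in\operatorname{col}(S^{(k)})$. Pick $z$ with $S^{(k)}z\neq T^{(k)}z$. There are then vectors $x$ and $x'$ with

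$$
S^{(k)}x=T^{(k)}x=T^{(k)}z,\qquad S^{(k)}x'=T^{(k)}x'=S^{(k)}z .
$$

The vector $w=2z-x-x'$ satisfies

$$
S^{(k)}w=S^{(k)}z-T^{(k)}z=-T^{(k)}w,
$$

and this is nonzero. ∎

### A.2 Proof of Theorem 1

**Lemma 1.** *If $A$ and $B$ are matrices of the same size and $Aw=-Bw\ne0$, then $\|A+B\|_*<\|A\|_*+\|B\|_*$.*

*Proof.* Scale $w$ to unit length, and let $P$ be the orthogonal projection onto $w^\perp$. Then

$$
(AP)(AP)^T=AA^T-(Aw)(Aw)^T .
$$

Subtracting a positive semidefinite matrix from a symmetric matrix increases none of its ordered eigenvalues (Weyl's monotonicity theorem; Horn and Johnson, 2013, Section 4.3). Here the trace falls, so at least one eigenvalue falls. Summing square roots gives $\|AP\|_*<\|A\|_*$, and likewise $\|BP\|_*<\|B\|_*$. Since $(A+B)w=0$,

$$
\|A+B\|_*=\|AP+BP\|_*\le\|AP\|_*+\|BP\|_*<\|A\|_*+\|B\|_* .\qquad∎
$$

Suppose that two different decompositions $\{S^{(l)}\}$ and $\{T^{(l)}\}$ have properties 1–3. Their average belongs to $\mathbb S_{\hat X}$, and for every $l$,

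$$
\Big\|\tfrac12\big(S^{(l)}+T^{(l)}\big)\Big\|_*\le\tfrac12\|S^{(l)}\|_*+\tfrac12\|T^{(l)}\|_* .
$$

By Proposition 1 and Lemma 1, this inequality is strict for some $l$. Multiplying by $\lambda_l>0$ and summing shows that the average has penalty below the minimum, a contradiction. ∎
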